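# MARGINAL PRICING EQUILIBRIUM AND REVEALED PREFERENCE IN NON-CONVEX ECONOMIES WITH INFINITELY MANY COMMODITIES

Claude

*Autonomous unpublished manuscript*

This paper determines when marginal pricing equilibria exist in the commodity space $\ell_\infty$, for consumers with fixed income shares and strictly convex, strictly monotone preferences that are weak\* continuous on bounded sets. Equilibria exist for all production sectors satisfying the usual closedness, free disposal, boundedness and survival assumptions if and only if market demand has no revealed preference cycle. Sufficiency follows from the second welfare theorem. Necessity requires only one firm, with a $C^\infty$ transformation function and capacity constraints.

## 1. Introduction

The theory of marginal pricing rests on two results. The second welfare theorem associates with a Pareto optimum a price at which every firm satisfies the first-order conditions for profit maximization. It is due to Guesnerie (1975) for finitely many commodities. Bonnisseau and Cornet (1988) proved it in any topological vector space, under an interiority assumption and for a whole family of formalizations of the marginal rule. The existence theorem finds such a price, together with an allocation, when the distribution of income is fixed in advance. With finitely many commodities, it was proved by Beato (1982) for one smooth firm, and by Bonnisseau and Cornet (1990) for several firms and Clarke's normal cone. It places no rationality requirement on market demand.

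With infinitely many commodities, existence has been obtained only after strengthening the assumptions or changing the rule. Shannon (1997) treats a smooth firm under additional regularity hypotheses, and Bonnisseau and Meddeb (1999) treat pricing rules that have a closedness property. Since Clarke's cone lacks that property, Bonnisseau (2002) replaces it by a larger cone, an approach continued by Bonnisseau and Fuentes (2020, 2024). To our knowledge, it has remained unsettled whether equilibria exist under the rules for which the 1988 welfare theorem was proved.

We answer this question in $\ell_\infty$, with fixed income shares and the standard assumptions listed in section 2. Our first result (Theorem 2.1) is that equilibria exist for all production sectors if and only if market demand has no revealed preference cycle. If there is no cycle, an equilibrium is obtained by applying the welfare theorem to a representative consumer. If there is a cycle, some firm with a $C^\infty$ transformation function and capacity constraints has no equilibrium. All the usual normal cones coincide for this firm, and the failure persists when small mark-ups are allowed. Thus the demand sectors that guarantee existence are exactly those for which the welfare theorem already provides it.

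Our second result (Theorem 3.1) concerns market demands that satisfy the weak axiom but have cycles in every open set. For these, every bounded attainable set is a limit, in the product topology, of attainable sets of smooth firms without equilibrium. Two consumers with elementary discounted utility functions have such a demand (Corollary 3.1).

Section 2 presents the model and Theorem 2.1. Section 3 presents Theorem 3.1 and the link with the finite dimensional theory. All the main proofs are in section 4.

## 2. The model and an equivalence theorem

The commodity space is $L=\ell_\infty$, with the supremum norm. Prices belong to its norm dual $L^*$, which contains $\ell_1$. We write $e=(1,1,\dots)$, $e_n$ for the $n$th unit vector, and $p_n=p\cdot e_n$. On bounded sets, the weak\* topology coincides with the product topology and is given by the metric
$$d(x,x')=\sum_{n\ge1}2^{-n}|x_n-x'_n|.$$
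Order intervals are compact for $d$. Interiors, closures and derivatives refer to the norm unless stated otherwise.

There are $m$ consumers, and consumer $i$ receives the share $\alpha_i$ of total wealth.

**Assumption C.** For all $i$, the function $u_i:L_+\to\mathbb R$ is strictly quasi-concave, strictly increasing, and continuous for $d$ on bounded sets. The shares $\alpha_i$ are positive and sum to one.

**Definition 2.1.** *Market demand* is the set $D$ of pairs $(p,z)\in L_+^*\times L_+$ such that $z=\sum_i x_i$, where $x_i$ maximizes $u_i$ on $\{x\in L_+\mid p\cdot x\le\alpha_i\}$. A *cycle* is a finite family $(p^k,z^k)\in D$, $k=1,\dots,r$, such that
$$p^{k+1}\cdot z^k<1\quad\text{for all }k,\qquad\text{where }p^{r+1}=p^1.$$

By monotonicity, $p\cdot z=1$ on $D$. The absence of cycles is therefore the axiom of Houthakker (1950), written with strict inequalities.

A *production set* is a weak\* closed set $Y\subset L$ with $0\in Y$ and $Y-L_+\subset Y$. We recall three cones at a point $y\in Y$.

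- The hypertangent cone $H_Y(y)$ consists of the $v$ such that $y'+tv'\in Y$ for all $y'\in Y$ near $y$, all $v'$ near $v$ and all small $t>0$.
- Clarke's tangent cone $T_Y(y)$ consists of the $v$ such that $\operatorname{dist}(y'+tv,Y)/t\to0$ as $t\downarrow0$ and $y'\to y$ in $Y$.
- The cone $t_Y(y)$ is defined by the same limit, with $y'=y$.

One has $H_Y(y)\subset T_Y(y)\subset t_Y(y)$. Clarke's normal cone $N_Y(y)$ is the negative polar $T_Y(y)^0$.

**Definition 2.2.** A *smooth firm* consists of an endowment $\omega\in\operatorname{int}L_+$ and a production set
$$Y=\{y\mid \omega+y\le be,\ F(\omega+y)\le0\},$$
where $b>0$, the function $F:L\to\mathbb R$ is $C^\infty$ in the sense of Fréchet and continuous for the product topology, and $F'(z)\in\ell_1^+\setminus\{0\}$ for all $z$.

For such a firm, the marginal rule is unambiguously given by the Kuhn–Tucker conditions.

**Proposition 2.1.** *For a smooth firm, let $y\in Y$ and $z=\omega+y$. Then $H_Y(y)^0=N_Y(y)=t_Y(y)^0$, and this cone consists of the vectors $\lambda F'(z)+\nu$ with*
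$$\lambda\ge0,\qquad \lambda F(z)=0,\qquad \nu\in L_+^*,\qquad \nu\cdot(be-z)=0.\tag{1}$$

For other production sets we leave the formalization open.

**Definition 2.3.** A *marginal rule* assigns a cone $M_Y(y)\subset L^*$ to each production set $Y$ and each $y\in Y$, subject to two conditions.

(M1) For smooth firms, $M_Y(y)\subset N_Y(y)$.

(M2) Let $y_j\in Y_j$ for $j=1,\dots,J$, and let $z=\omega+\sum_jy_j$. If $P\subset L_+$ is open, convex and disjoint from $\omega+\sum_jY_j$, and $z\in\operatorname{cl}P$, then some non-zero $p\in\bigcap_jM_{Y_j}(y_j)$ satisfies $p\cdot x\ge p\cdot z$ for all $x\in P$.

Condition (M2) is the second welfare theorem for one convex consumer. In this case, Theorem 3.1 of Bonnisseau and Cornet (1988) states that (M2) holds whenever each $M_Y(y)$ is the polar of a convex cone $T\subset t_Y(y)$; its interiority assumption is met by $P$. If also $T\supset H_Y(y)$, then (M1) follows from Proposition 2.1. Hence Clarke's cone is a marginal rule. So is the rule that uses Guesnerie's cone of interior displacements where that cone is convex, and Clarke's elsewhere.

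**Definition 2.4.** A *production sector* consists of $\omega\in\operatorname{int}L_+$ and production sets $Y_1,\dots,Y_J$. Its *attainable set* is $Z=(\omega+\sum_jY_j)\cap L_+$. The sector is *admissible* if it satisfies the following boundedness and survival assumptions.

(P1) The set $\{(y_j)\in\prod_jY_j\mid\omega+\sum_jy_j\ge0\}$ is bounded.

(P2) $p\cdot(\omega+\sum_jy_j)>0$ whenever $y_j\in Y_j$ and $0\ne p\in\bigcap_jM_{Y_j}(y_j)$.

An *equilibrium* consists of plans $y_j\in Y_j$ and a price $p\in\bigcap_jM_{Y_j}(y_j)$ such that $(p,\omega+\sum_jy_j)\in D$.

For a single smooth firm we also allow a mark-up or a discount on each commodity. An *$\varepsilon$-equilibrium* is a pair $(p,z)\in D$ with $z-\omega\in Y$ and $p=\lambda q+\nu$, where $\lambda,\nu$ satisfy (1) and
$$(1-\varepsilon)F'(z)\le q\le(1+\varepsilon)F'(z).$$

**Theorem 2.1.** *Under Assumption C, and for any marginal rule, the following assertions are equivalent.*

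*(a) Market demand has no cycle.*

*(b) Every admissible production sector has an equilibrium.*

*(c) Every admissible sector consisting of one smooth firm has an $\varepsilon$-equilibrium for every $\varepsilon\in(0,1)$.*

When (a) fails, the firm that we construct is admissible for every marginal rule and satisfies $Y\cap L_+=\{0\}$. All prices in $L^*$ are allowed, so the failure is not a matter of countable additivity. Any pricing rule that gives this firm an equilibrium must accept a price violating the Kuhn–Tucker conditions. In this sense, an enlargement of the normal cone, such as that of Bonnisseau (2002), cannot be avoided.

**Remark 2.1.** Assertion (a) holds if $m=1$. It also holds if all the $u_i$ are homogeneous of degree one, by the aggregation argument of Eisenberg (1961). Indeed, let $(x_i)$ be the demands at $p$, and suppose that $p\cdot\sum_ix'_i<1$. Then
$$\prod_i\Big(\frac{u_i(x_i')}{u_i(x_i)}\Big)^{\alpha_i}\le\prod_i\Big(\frac{p\cdot x'_i}{\alpha_i}\Big)^{\alpha_i}\le p\cdot\sum_ix'_i<1,$$
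so $\prod_iu_i^{\alpha_i}$ would increase strictly around a cycle.

**Remark 2.2.** Fixed shares describe the private ownership economy in which consumer $i$ owns the fraction $\alpha_i$ of the endowment and of every firm. Our examples therefore also refute existence for any wider class of income distribution rules. The implication from (a) to (b) is proved for fixed shares only, and we do not assert that the equilibrium is Pareto optimal for the $m$ consumers.

## 3. A density theorem and the link with the finite dimensional theory

Market demand satisfies the *weak axiom* if $(p,z),(p',z')\in D$, $p\cdot z'\le1$ and $p'\cdot z\le1$ together imply $z=z'$. A convex production sector then has at most one competitive equilibrium bundle. We say that market demand has *cycles everywhere* if every non-empty open subset of $\operatorname{int}L_+$ contains all the bundles of some cycle.

**Theorem 3.1.** *Suppose that Assumption C holds, and that market demand satisfies the weak axiom and has cycles everywhere. Let $Z$ be the attainable set of a production sector satisfying (P1). Then $Z$ is a limit, for the Hausdorff distance associated with $d$, of attainable sets of smooth firms, each of which is admissible for every marginal rule and has no $\varepsilon$-equilibrium for some $\varepsilon>0$.*

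The endowment may vary along the approximating sequence, and $Z$ may be convex. The hypotheses are met by quite ordinary consumers.

**Corollary 3.1.** *Let $m=2$, $0<\beta<1$, and*
$$u_1(x)=\sum_n\beta^n\,2\sqrt{x_n},\qquad u_2(x)=\sum_n\beta^n\big(2\sqrt{x_n}+x_n\big).$$
*For any positive income shares, the hypotheses, and hence the conclusion, of Theorem 3.1 hold.*

**Remark 3.1.** In $\mathbb R^l$, Clarke's cone gives existence whether or not demand has cycles. The limiting normal cone of Mordukhovich behaves differently: Khan (1999) proves the welfare theorem for it and notes that equilibria may fail to exist. For that cone, (a) and (b) are already equivalent in $\mathbb R^l$.

Indeed, our proof that (a) implies (b) applies unchanged. Conversely, given a cycle, take $\omega$ small and let $\omega+Y$ be the union of the half-spaces $\{z\mid p^k\cdot z\le1\}$. This sector is admissible. At a boundary point $z$, a non-zero limiting normal is a positive multiple of some $p^k$ with $p^k\cdot z=1$. An equilibrium bundle would therefore be one of the $z^k$. But each $z^k$ is interior to the next half-space, so there is no equilibrium.

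**Remark 3.2.** The last example depends on inward kinks. In finite dimension, smoothing a kink produces all the intermediate marginal rates and restores existence. With infinitely many inputs, one can smooth it so that the intermediate rates occur only where some input market fails to clear. This is the main construction of section 4.

## 4. Proofs

We first collect the properties of demand that we need. A *competitive equilibrium for* a set $K\subset L_+$ is a pair $(p,z)\in D$ with $z\in K$ and $p\cdot x\le1$ for all $x\in K$.

**Lemma 4.1.** *Under Assumption C, the following assertions hold.*

*(a) If $(p,z)\in D$, then $p_n>0$ for all $n$, and $\hat p=(p_n)\in\ell_1$ satisfies $\hat p\le p$ and $(\hat p,z)\in D$.*

*(b) Let $p\in L_+^*$, $x_i\in L_+$, $z=\sum_ix_i$ and $p\cdot z\le1$. If, for all $i$, $u_i(x)\le u_i(x_i)$ whenever $p\cdot x<\alpha_i$, then $(p,z)\in D$.*

*(c) Let $b>0$ and $D_b=\{(p,z)\in D\mid z\le be\}$. There are numbers $\gamma_n>0$ such that $p_n\ge\gamma_n$ on $D_b$. Given a commodity $h$ and $\xi>0$, for all large $n$ the inequality $p_nz_n\le\xi p_h$ holds throughout $D_b$.*

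*(d) Every polytope $K\subset L_+$ that meets $\operatorname{int}L_+$ has a competitive equilibrium.*

*Proof.* (a) The bundle $x_i+e_n$ is not affordable, so $p_n>0$. For $x\ge0$, $\hat p\cdot x$ is the increasing limit of the values at $p$ of the truncations of $x$. Hence $\hat p\in\ell_1$ and $\hat p\le p$. If $\hat p\cdot x\le\alpha_i$, these truncations are affordable at $p$, and continuity gives $u_i(x)\le u_i(x_i)$.

(b) By scaling and continuity, $u_i(x)\le u_i(x_i)$ whenever $p\cdot x\le\alpha_i$. Monotonicity gives $p\cdot x_i\ge\alpha_i$. Summing over $i$ forces equality.

(c) Let $B=[0,be]$. By compactness and uniform continuity, for each $n$ there is $\gamma\in(0,1)$ such that $u_1((1-\gamma)x+e_n)>u_1(x)$ on $B$. Hence $p_n>\gamma\alpha_1$ on $D_b$. For the same reason, when $n$ is large,
$$u_i\big(x-x_ne_n+(\xi/m)e_h\big)>u_i(x)\quad\text{for all }x\in B\text{ and all }i.$$
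Hence $p_nx_{i,n}<(\xi/m)p_h$, and we sum over $i$.

(d) We use the following case of Bewley (1972, Theorem 1). A private ownership economy on $\ell_\infty$ has a competitive equilibrium with price in $L_+^*$ if:

- preferences are monotone complete preorders on $L_+$, with convex weak\* closed upper contour sets and norm closed lower contour sets;
- individual endowments are interior;
- there is one production set, which is convex and bounded above.

Our upper contour sets are weak\* closed by the Krein–Šmulian theorem. Take $\omega\in K\cap\operatorname{int}L_+$, $Y=K-\omega-L_+$, endowments $\alpha_i\omega$ and profit shares $\alpha_i$. After normalization we obtain $(p,z)\in D$, with $p\le1$ on $K$ and $z\le z'$ for some $z'\in K$. Since $p\cdot z=1$ and all $p_n>0$, we have $z=z'$. ∎

*Proof of Theorem 2.1, (a) implies (b).* The attainable set $Z$ is non-empty and compact for $d$. Say that $x$ is directly revealed preferred to $x'\in L_+$ if $p\cdot x'<1$ for some $p$ with $(p,x)\in D$. Let $\succ$ be the transitive closure of this relation. It is irreflexive by (a).

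By Lemma 4.1(a), the sets $\{z\in Z\mid x\succ z\}$ are open in $Z$ for $d$. If those with $x\in Z$ covered $Z$, a finite subcover would give a cycle. Hence there is $z=\omega+\sum_jy_j\in Z$ such that $U=\{x\mid x\succ z\}$ does not meet $Z$. This step is the argument of Bergstrom (1975) and Walker (1977).

Define the preferred set of the representative consumer by
$$P=\operatorname{conv}(U\cup\{z\})+\operatorname{int}L_+ .$$
We claim that $P\subset U$. Let $x\in P$. Lemma 4.1(d), with $K=\{x\}$, gives $(p,x)\in D$. Some convex combination of points of $U\cup\{z\}$ costs less than $p\cdot x=1$. So one of those points does, and $x\succ z$.

Thus (M2) applies. It gives a non-zero $p^*\in\bigcap_jM_{Y_j}(y_j)$ such that $p^*\cdot x\ge p^*\cdot z$ on $\operatorname{cl}P$. This set contains $U$ and $z+L_+$, so in particular $p^*\ge0$. By (P2), we may normalize $p^*\cdot z=1$. It remains to show that $(p^*,z)\in D$.

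Let $X=\{x\in L_+\mid p^*\cdot x<1\}$, let $V$ be a finite subset of $X$ meeting $\operatorname{int}L_+$, and let $\delta\in(0,1)$. Take a competitive equilibrium $(q,z')$ for
$$K=(1-\delta)z+\delta\operatorname{conv}(V\cup\{z\}).$$
If $q\cdot z<1$, then $z'\in U$, so $p^*\cdot z'\ge1$ and $z'\ne z$. This is impossible, because $p^*<1$ on $K\setminus\{z\}$. Hence $q\cdot z=1$, and so $q\le1$ on $V$. The individual demands $x'_i$ at $q$ therefore satisfy $u_i(x_i')\ge u_i(\alpha_ix)$ for all $x\in V$.

Letting $\delta\to0$, we obtain by compactness an allocation $(x_i)$ of $z$ that satisfies the same inequalities. As $V$ varies, the compact sets of such allocations have the finite intersection property. Hence one allocation of $z$ satisfies these inequalities for all $x\in X$. By Lemma 4.1(b), $(p^*,z)\in D$. ∎

That (b) implies (c) follows from (M1) and Proposition 2.1. The remaining implication uses a smooth substitute for the function $\min\{t,0\}$, depending on infinitely many auxiliary variables.

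Fix a non-decreasing $C^\infty$ function $\psi$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$, with $\psi'\le5$. Let $\chi(a)=1-\psi(a+1/2)$, so that $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$.

Given $\eta\in(0,1/8]$, put $\vartheta=\exp(-10/\eta)$. Let $s(t)=\psi(1+\frac{\eta}{20}\log t)$ for $t>0$, and $s(t)=0$ otherwise. Then $s$ is smooth, $s=0$ on $(-\infty,\vartheta]$, $s=1$ on $[1,\infty)$, and $0\le ts'(t)\le\eta/4$.

Let $(\tau_j)$ be any sequence with $\tau_0=\eta$ and $0<\tau_{j+1}\le\vartheta\tau_j$. Put
$$s_j(t)=s(t/\tau_j),\qquad\theta_0=s_0,\qquad\theta_j=s_j-s_{j-1}\quad(j\ge1).$$
The $\theta_j$ form a partition of unity on $(0,\infty)$, and for $j\ge1$ the function $\theta_j$ vanishes outside $(\tau_{j+1},\tau_{j-1})$. For $v\in L$ and $j\ge1$, put
$$w_0=1,\qquad w_j(v)=\psi(v_j)\prod_{1\le i\le j-3}\chi(v_i),\qquad\rho_j=(\vartheta\tau_{j+1})^{j+1}.$$
Finally, define
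$$W(t,v)=\sum_{j\ge0}\theta_j(t)w_j(v),\qquad R(t,v)=\sum_{j\ge1}\big(\rho_js_{j+1}(t)+10\tau_{j+2}\big)\arctan v_j,$$
$$\mu(t,v)=t-(1-\eta)\,t\,W(t,v)-R(t,v).$$
In the next lemma, $\partial_j$ denotes the derivative in $v_j$, and $C$ is an absolute constant.

**Lemma 4.2.** *(a) The function $\mu$ is $C^\infty$ on $\mathbb R\times L$ and continuous for the product topology. Its derivative in $v$ belongs to $\ell_1$.*

*(b) $\eta/2\le\partial_t\mu\le1+\eta/2$, and $\partial_j\mu\le0$ for all $j$.*

*(c) $|\mu-\min\{t,0\}|\le C\eta(1+|t|)$, $\ |t\partial_t\mu-\mu|\le C\eta$, and $\sum_j(1+|v_j|)|\partial_j\mu|\le C\eta$.*

*(d) Let $v_j\in[0,1]$. If $t\ge\tau_{j+1}$, then $|\partial_j\mu|\ge\rho_j/2$. If $t\le\tau_{j+2}$, then $|\partial_j\mu|\le10\tau_{j+2}$.*

*(e) Suppose that, for every $j\ge1$,*
$$v_j\ge3/4\ \text{ if }t\ge\tau_{j+1},\qquad v_j=0\ \text{ if }t\le\tau_{j+2}.\tag{2}$$
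*Then either $\partial_t\mu(t,v)=1$ or $\partial_t\mu(t,v)\le2\eta$.*

*Proof.* (a) Consider the ball of radius $1/8$ about a point $v^0$. If $v_i^0>3/8$ for some $i$, then $w_j$ vanishes on this ball for all $j\ge i+3$. Otherwise, $w_j$ vanishes there for all $j\ge1$. So the sum defining $W$ is locally finite.

The derivatives of order $k$ of the $j$th term of $R$ are bounded by a constant, independent of $j$, times $\rho_j\tau_{j+1}^{-k}+\tau_{j+2}$. These bounds are summable in $j$. Hence $\mu$ is smooth, with derivative in $\ell_1$.

Since $0\le t\theta_j(t)\le\tau_{j-1}$ for $j\ge1$, the series for $tW$ converges uniformly, as does the series for $R$. Each term involves finitely many coordinates, which gives continuity for the product topology.

(b) and (d). At each $t$, at most one $s_j'(t)$ is non-zero. Since $\partial_tW=\sum_js_j'(w_j-w_{j+1})$, we get $|t\partial_tW|\le\eta/4$. Since $s'_{j+1}\le\eta/(4\vartheta\tau_{j+1})$, we get $|\partial_tR|\le\eta/4$. Thus
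$$\big|\partial_t\mu-1+(1-\eta)W\big|\le\eta/2.\tag{3}$$
As $0\le W\le1$, the bounds on $\partial_t\mu$ follow. Next,
$$-\partial_j\mu=(1-\eta)t\theta_j\partial_jw_j+(1-\eta)\sum_{i\ge j+3}t\theta_i\partial_jw_i+\frac{\rho_js_{j+1}+10\tau_{j+2}}{1+v_j^2}.\tag{4}$$
The first term lies in $[0,5\tau_{j-1}]$ and the second in $[-5\tau_{j+2},0]$. Both vanish unless $v_j\in[0,1]$. Hence
$$-\partial_j\mu\ge\rho_js_{j+1}(t)/(1+v_j^2)\ge0.$$
This completes (b) and gives the first part of (d). If $t\le\tau_{j+2}$, then $\theta_j(t)=s_{j+1}(t)=0$, which gives the second part.

(c) We have $\sum_j\tau_j\le2\eta$ and $\rho_j\le\tau_{j+1}$. This bounds $|R|$ by a constant times $\eta$ and, with (4), gives the third estimate. The first follows because $W=0$ for $t\le0$ and $W=1$ for $t\ge\eta$. For the second, write
$$t\partial_t\mu-\mu=-(1-\eta)t^2\partial_tW-t\partial_tR+R,$$
and note that the first two terms vanish unless $0<t<\eta$.

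(e) If $t\le0$, then $\partial_t\mu=1$. Let $t>0$, and suppose that $\theta_j(t)>0$ for some $j\ge1$. Then $\tau_{j+1}<t<\tau_{j-1}$. By (2), $v_j\ge3/4$ and $v_i=0$ for all $i\le j-3$, so $w_j(v)=1$. Hence $W(t,v)=1$, and (3) gives $\partial_t\mu\le2\eta$. ∎

Both non-existence results will be deduced from the next proposition. Let $b>0$ and $B=[0,be]$, and let $Q_1,\dots,Q_r$ be finite non-empty subsets of $\ell_1^+$, with $r\ge2$. Put
$$g_k(z)=\max_{q\in Q_k}q\cdot z-1,\qquad g=\min_kg_k,\qquad K_k=\{z\in B\mid g_k(z)\le0\}.$$

**Proposition 4.1.** *Under Assumption C, suppose that $g(be)>0$, and that $g(z)<0$ whenever $(p,z)$ is a competitive equilibrium for one of the $K_k$. Then, for all large $N$, there is a smooth firm that is admissible for every marginal rule, satisfies $Y\cap L_+=\{0\}$, and has no $(1/N)$-equilibrium. The attainable sets of these firms converge to $\bigcup_kK_k$ in the Hausdorff distance of the norm.*

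*Proof.* The symbols $O$ and $o$ refer to $N\to\infty$, with $b$ and the $Q_k$ fixed. For a differentiable function $G$ on $L$, we write $EG(z)=G'(z)\cdot z-G(z)$.

*Step 1: the transformation function.* For $q\in Q_k$, let $\tilde q_n=q_n+N^{-2}$ if $n\le N$, and $\tilde q_n=0$ otherwise. Put
$$f_k(z)=\frac1N\log\sum_{q\in Q_k}\exp(N\tilde q\cdot z)-1.$$
Then $f_k\to g_k$ uniformly on $B$. The derivative $f_k'(z)$ is a convex combination $\sum_q\pi_q\tilde q$, and
$$Ef_k=1+N^{-1}\sum_q\pi_q\log\pi_q=1+O(1/N)$$
uniformly on $L$.

Take $\eta=N^{-3}$, a sequence $(\tau_j)$ as above, and distinct commodities $n(k,j)>N$ for $2\le k\le r$ and $j\ge1$. These will be chosen in Step 3; the estimates of Steps 1 and 2 are uniform in that choice. Let $v^k_j(z)=1-z_{n(k,j)}/b$, and define
$$G_1=f_1,\qquad t_k=G_{k-1}-f_k,\qquad G_k=f_k+\mu(t_k,v^k),\qquad F=G_r.$$
By Lemma 4.2(a), $F$ is smooth and continuous for the product topology.

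Let $a_1=0$ and $a_k=\partial_t\mu(t_k,v^k)$. Let $\zeta_k\in\ell_1^+$ have the entry $|\partial_j\mu(t_k,v^k)|/b$ at $n(k,j)$ for each $j$, and zero elsewhere. Then
$$G_k'=(1-a_k)f_k'+a_kG_{k-1}'+\zeta_k,$$
$$EG_k=(1-a_k)Ef_k+a_kEG_{k-1}+\big(a_kt_k-\mu(t_k,v^k)\big)+\zeta_k\cdot z.$$
With $A_k=a_{k+1}\cdots a_r$ and $A_r=1$, the first relation gives
$$F'=\sum_{k=1}^r(1-a_k)A_kf_k'+\sum_{k=2}^rA_k\zeta_k.\tag{5}$$
By Lemma 4.2(b) and (c), we have $(\eta/2)^r\le A_k\le2^r$, $\|\zeta_k\|=O(\eta)$ and $\zeta_k\cdot z=O(\eta)$. In particular, $\|F'\|\le C_0$ for a constant $C_0$ independent of $N$ and of our choices.

The weights $(1-a_k)A_k$ sum to one and are at least $-O(\eta)$. Hence $F'(z)_n\ge N^{-2}-O(\eta)>0$ for $n\le N$, and the other coordinates of $F'(z)$ are non-negative. Lemma 4.2(c) and induction on $k$ also give
$$EF=1+o(1)\ \text{ uniformly on }L,\qquad F=g+o(1)\ \text{ uniformly on }B.\tag{6}$$

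*Step 2: the firm.* Let $z\in B$. By (6), for large $N$, we have $F(z)<0$ if the first $N$ coordinates of $z$ all vanish, and $F(z)>0$ if they all equal $b$. So there is $\omega\in\operatorname{int}L_+$ with $F(\omega)=0$, whose first $N$ coordinates have a common value in $(0,b)$ and whose other coordinates equal $b$.

Define $Y$ as in Definition 2.2. It is a production set satisfying (P1). The commodities beyond $N$ can only be inputs, and $v_j^k$ is the fraction of the endowment of $n(k,j)$ that the firm uses. Since $F$ is strictly increasing in the first $N$ coordinates, $Y\cap L_+=\{0\}$.

If $p=\lambda F'(z)+\nu\ne0$ satisfies (1), then
$$p\cdot z=\lambda EF(z)+b\,\nu\cdot e>0.$$
So (P2) holds for every marginal rule. The attainable sets $\{z\in B\mid F(z)\le0\}$ converge to $\bigcup_kK_k$, by (6) and the positive homogeneity of $g+1$.

*Step 3: the scales and the inputs.* Let $\tau_1=\vartheta\tau_0$ and $\tau_2=\vartheta\tau_1$. Suppose that $\tau_{j+1}$, and hence $\rho_j$, has been fixed for some $j\ge1$. Put $c_j=(\eta/2)^r\rho_j/(2b)$. By Lemma 4.1(c), we can choose new, distinct commodities $n=n(2,j),\dots,n(r,j)$, all beyond $N$, such that
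$$p_nz_n\le\frac{bc_j}{16C_0}\min_{h\le N}p_h\quad\text{on }D_b.\tag{7}$$
We then choose $\tau_{j+2}\in(0,\vartheta\tau_{j+1}]$ so small that, for these commodities,
$$2^r\cdot10\tau_{j+2}/b<\gamma_n/8.\tag{8}$$

*Step 4: market clearing excludes the intermediate marginal rates.* Let $(p,z)$ be a $(1/N)$-equilibrium, with $p=\lambda q+\nu$. Then $(p,z)\in D_b$ and $F'(z)/2\le q\le2F'(z)$. Moreover, $\nu_n=0$ whenever $z_n<b$.

By Step 2, $z_h<b$ for some $h\le N$, so
$$0<p_h=\lambda q_h\le2\lambda C_0.$$
Hence $\lambda>0$ and $F(z)=0$. By (6), $F'(z)\cdot z\ge1/2$. Thus $1=p\cdot z\ge\lambda/4$, that is, $\lambda\le4$.

Let $n=n(k,j)$. We use (5) and Lemma 4.2(d) in two cases.

- If $t_k(z)\le\tau_{j+2}$, then (8) gives $\lambda q_n\le8F'(z)_n<\gamma_n\le p_n$. Hence $\nu_n>0$, so $z_n=b$ and $v_j^k=0$.
- If $t_k(z)\ge\tau_{j+1}$, then $F'(z)_n\ge c_j$, so $p_n\ge\lambda c_j/2$. By (7), $p_nz_n\le\lambda bc_j/8$. Hence $z_n\le b/4$ and $v_j^k\ge3/4$.

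Thus every pair $(t_k,v^k)$ satisfies (2). By Lemma 4.2(e), each $a_k$ equals $1$ or is at most $2\eta$. Let $k$ be the last index with $a_k\le2\eta$; it exists since $a_1=0$. Then (5) gives
$$\|F'(z)-f_k'(z)\|=O(\eta).\tag{9}$$

*Step 5: passage to the limit.* Suppose that $(1/N)$-equilibria $(p^N,z^N)$ exist for infinitely many $N$. Along a subsequence, the index $k$ in (9) is constant, and the individual demands $x_i^N$ converge for $d$ to some $x_i\in B$. Let $z=\sum_ix_i$.

Since $F(z^N)=0$, (6) gives $g(z^N)\to0$ and $F'(z^N)\cdot z^N\to1$. By (9),
$$f_k(z^N)=f_k'(z^N)\cdot z^N-Ef_k(z^N)\to0.$$
The functions $g$ and $g_k$ are continuous for $d$ on $B$. Hence $g(z)=g_k(z)=0$, and $z\in K_k$.

Write $p^N=\lambda^Nq^N+\nu^N$. By (9), $\|q^N-f_k'(z^N)\|\to0$. So $q^N\cdot z^N\to1$, and $q^N\cdot x\le1+o(1)$ uniformly on $K_k$. Also $\nu^N\cdot x\le\nu^N\cdot z^N$ on $B$. Therefore $p^N\cdot x\le1+o(1)$ on $K_k$.

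As $K_k$ contains a positive multiple of $e$, the sequence $(p^N)$ is bounded. Let $p$ be a weak\* cluster point of it. Then $p\le1$ on $K_k$, and in particular $p\cdot z\le1$. If $p\cdot x<\alpha_i$, then $x$ is affordable at infinitely many $p^N$, so $u_i(x)\le u_i(x_i)$.

By Lemma 4.1(b), $(p,z)$ is a competitive equilibrium for $K_k$. Since $g(z)=0$, this contradicts the hypothesis. ∎

*Proof of Theorem 2.1, (c) implies (a).* Let $(p^k,z^k)$ be a cycle, with individual demands $x_i^k$. By Lemma 4.1(a), we may take $p^k\in\ell_1$. Let $Q_k=\{p^k\}$, and choose $b$ so large that $g(be)>0$ and $x_i^k\le\alpha_ibe$ for all $i$ and $k$.

Let $(p,z)$ be a competitive equilibrium for $K_k$, with individual demands $x_i$. Since $x_i^k/\alpha_i\in K_k$, we have $p\cdot x_i^k\le\alpha_i$, so $u_i(x_i)\ge u_i(x_i^k)$. By monotonicity, $p^k\cdot x_i\ge\alpha_i$. As $p^k\cdot z\le1$, equality holds for every $i$, and strict quasi-concavity gives $x_i=x_i^k$.

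Hence $z=z^k$, and $g(z)\le p^{k+1}\cdot z^k-1<0$. By Proposition 4.1, assertion (c) fails. ∎

The idea of building a technology out of a violation of revealed preference comes from Scarf's argument, reported by Kehoe (1985), that the weak axiom is needed for uniqueness under all constant returns technologies. Lemma 4.2 is related in spirit to the removal of critical points on Hilbert spaces by Azagra and Cepedello Boiso (2004). Here, however, monotonicity and weak\* continuity must be preserved.

*Proof of Theorem 3.1.* Choose $b$ with $Z\subset[0,(b-1)e]$. Let $\delta\in(0,1/4)$, and choose $N_0\ge1$ with $b2^{-N_0}<\delta$. Take a finite set $Z_0\subset Z$ such that each point of $Z$ is within $\delta$ of some $a\in Z_0$ in each of the first $N_0$ coordinates.

For each $a\in Z_0$, take a cycle $(p^k,z^k)$ with $p^k\in\ell_1$ and $a+\delta e\le z^k\le a+3\delta e$. To each of its members associate the set
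$$Q_{a,k}=\{p^k\}\cup\{e_n/(a_n+4\delta)\mid n\le N_0\}\subset\ell_1^+ .$$
We apply Proposition 4.1 to the family of all these sets.

First, $g(be)>0$, because $a_1+4\delta<b$ for all $a\in Z_0$. Next, let $(p,z)$ be a competitive equilibrium for $K_{a,k}$. Since $z^k\in K_{a,k}$, we have $p\cdot z^k\le1$ and $p^k\cdot z\le1$. The weak axiom gives $z=z^k$, and so $g(z)\le g_{a,k+1}(z^k)<0$. The proposition therefore applies.

It remains to compare $\bigcup K_{a,k}$ with $Z$. Let $z\in Z$, and let $a$ be a corresponding point of $Z_0$. Then $z\wedge z^k\in K_{a,k}$, and this point agrees with $z$ in the first $N_0$ coordinates. Conversely, if $x\in K_{a,k}$, then $x\wedge a\in Z$ by free disposal, and $d(x,x\wedge a)\le5\delta$. The Hausdorff distance is thus at most $5\delta$, and $\delta$ is arbitrary. ∎

*Proof of Corollary 3.1.* Assumption C is immediate. We check the two hypotheses on demand.

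*The weak axiom.* This is an instance of the criterion of Mitjushin and Polterovich (1978), which we verify directly in $\ell_\infty$. By Lemma 4.1(a), it suffices to consider prices $p,p'\in\ell_1$.

Fix a consumer $i$, with utility $\sum_n\beta^n\varphi(x_n)$ and demands $x,x'$ at these prices. All coordinates of the demands are positive, and
$$p_n/\alpha_i=\beta^n\varphi'(x_n)/I,\qquad\text{where }I=\sum_n\beta^n\varphi'(x_n)x_n.$$
The same holds for $p'$, with a constant $I'$. By symmetry we may assume that $r=I/I'\le1$.

Put $g=x_n'/x_n$ and $h=\varphi'(x_n')/\varphi'(x_n)$. The function $\varphi'(a)$ is strictly decreasing and $a\varphi'(a)$ is strictly increasing, so $h$ lies between $1$ and $1/g$. We claim that
$$g+rh-r-r(2-r)gh\ge0.\tag{10}$$
The left side is affine in $h$. At $h=1$ it equals $g(1-r)^2$. At $h=1/g$ it is at least
$$2\sqrt r-3r+r^2=\sqrt r\,(1-\sqrt r)^2(2+\sqrt r).$$
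So (10) holds strictly if $r<1$. If $r=1$, the left side is $(g-1)(1-h)$, which is positive unless $g=1$.

Multiplying (10) by $\beta^n\varphi'(x_n)x_n/I$ and summing over $n$ gives $p\cdot x'+p'\cdot x\ge2\alpha_i$, strictly unless $x=x'$. Summing over consumers gives $p\cdot z'+p'\cdot z>2$ whenever $z\ne z'$. This proves the weak axiom.

*Cycles everywhere.* We use closed curves of the kind introduced by Ville; see Hurwicz and Richter (1979). For $\sigma\in\operatorname{int}L_+$, put
$$S_1=\sum_n\frac{\beta^n\sigma_n}{1+\sigma_n},\qquad S_2=\sum_n\beta^n\sigma_n,\qquad S_3=\sum_n\beta^n\sigma_n^2,\qquad c=\sqrt{\frac{\alpha_1(S_2+S_3)}{\alpha_2S_1}},$$
$$x_{1,n}=\Big(\frac{c\,\sigma_n}{1+\sigma_n}\Big)^2,\qquad x_{2,n}=\sigma_n^2,\qquad\pi_n=\beta^n\Big(1+\frac1{\sigma_n}\Big).$$
Then $\pi=c\,u_1'(x_1)=u_2'(x_2)$, and $(\pi\cdot x_1)/(\pi\cdot x_2)=\alpha_1/\alpha_2$. So $z(\sigma)=x_1+x_2$ is demanded at the price $\pi/(\pi\cdot z)$.

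Every $z\in\operatorname{int}L_+$ is of this form. Indeed, by Lemma 4.1(d) and (a), it is demanded at a price in $\ell_1$. The first-order conditions and the budget equations then give the above formulas, with $\sigma_n=\sqrt{x_{2,n}}$. The vector $\sigma$ is interior because $z_n\le(1+c^2)\sigma_n^2$.

Given a non-empty open subset of $\operatorname{int}L_+$, continuity of $z(\cdot)$ lets us choose $\sigma$ with $z(\sigma)$ in that set and $\sigma_1,\sigma_2,\sigma_3$ distinct. We vary only these three coordinates. The Jacobian of $(S_1,S_2,S_3)$ is non-singular, because $(1+a)^{-2}$ is strictly convex in $a$. The utility levels are $u_1=2cS_1$ and $u_2=2S_2+S_3$, and $(S_1,S_2,S_3)$ can be recovered smoothly from $(c,u_1,u_2)$. Hence $(c,u_1,u_2)$ are local coordinates.

Let $(c^0,u_1^0,u_2^0)$ be their values at $\sigma$. For small $\delta>0$, consider the closed curve
$$c=c^0+\delta\cos t,\qquad u_1=u_1^0+\delta\sin t,\qquad u_2=u_2^0-c^0\delta\sin t-\tfrac14\delta^2\sin2t.$$
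Its bundles stay in the given open set, and along it
$$\pi\cdot\dot z=c\,\dot u_1+\dot u_2=\delta^2/2>0.$$
By uniform continuity, $\pi(t')\cdot z(t)<\pi(t')\cdot z(t')$ whenever $t'-t$ is positive and small enough. A fine subdivision of the curve is therefore a cycle. ∎

*Proof of Proposition 2.1.* Let $H_1=\{t(x-z)\mid t>0,\ x\in be-\operatorname{int}L_+\}$. Let $H_2=\{v\mid F'(z)\cdot v<0\}$ if $F(z)=0$, and $H_2=L$ otherwise. By convexity of $be-L_+$ and continuity of $F'$, we have $H_1\cap H_2\subset H_Y(y)$.

The open convex cones $H_1$ and $H_2$ both contain $-e$. The polar of their intersection is therefore $H_1^0+H_2^0$ [Dubovickii and Miljutin (1965)], which is the cone described by (1). Conversely, every vector of that cone is non-positive on $t_Y(y)$, by a first-order expansion of the constraints. Hence
$$H_1^0+H_2^0\subset t_Y(y)^0\subset N_Y(y)\subset H_Y(y)^0\subset H_1^0+H_2^0.\qquad∎$$
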